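# On Global Lipschitz Lifts from Hellinger–Kantorovich to Cone-Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hellinger–Kantorovich (HK) distance between two measures is the Wasserstein distance between suitable lifts to the metric cone, but the lifts depend on the pair. We ask whether every measure can be given one lift that serves for all pairs. It can, up to a factor $1+\varepsilon$: it suffices to multiply the radius by an independent random variable. We then prove a converse. The radial laws of any Lipschitz choice of lifts, even a local and nonlinear one, satisfy a reverse Hardy inequality. In dimension at least two, such a choice can be replaced by a linear one with the same constant and the same value at a given measure of full support. Consequently no choice is isometric, and no Lipschitz choice has deterministic radii or stays away from the apex. Finally, we find the exact optimal constant for lifts with radii at most $R$, which is $1+(\pi^2/2+o(1))/\log^2R$, and we identify the optimal lift of every probability measure.

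## 1. Introduction

The Hellinger–Kantorovich distance compares measures of different total mass by combining transport with growth and decay. Much of its theory rests on the cone representation of Liero, Mielke and Savaré (2016, 2018), which expresses $\mathrm{HK}(\mu,\nu)$ as the smallest Wasserstein distance between lifts of $\mu$ and $\nu$ to a metric cone. The best lift of $\mu$ changes with $\nu$. A data set of measures is therefore not represented by any one configuration in Wasserstein space.

Several extensions beyond pairs are known. Liero, Mielke and Savaré lift absolutely continuous curves, and they lift finite chains so that consecutive distances are preserved. Sturm (2026) shows that one lift in a pair can be prescribed. He also computes the sectional curvature of HK space, which contains a term that does not come from the cone. Closest to this paper, Saidi, Mena and Gunsilius (2026) lift a regular HK geodesic, together with its tangent spaces, and use the lift to compute parallel transport. Their lifts have a deterministic radius over each base point and stay away from the apex. In all of these results the lift is fitted to a given pair, chain or curve.

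Our question is how much of the equivalence survives when the lift of a measure may depend on that measure alone. In other words, we study the Lipschitz right inverses, or *sections*, of the projection from cone-Wasserstein space to HK space. We know of no earlier result on their existence.

We prove three results.

1. For every $\varepsilon>0$ there is an explicit $(1+\varepsilon)$-Lipschitz section on the whole HK space, with no regularity assumption on the measures (Corollary 3.3 and Theorem 4.1).
2. Every Lipschitz section obeys a sharp constraint on its radial laws, and for $d\ge2$ it can be linearized (Theorem 3.4). The constraint excludes each of the two structural properties of the lifts of Saidi, Mena and Gunsilius.
3. Under a bound on the radius, the optimal constant among all sections has a closed form, independent of the domain and the dimension (Theorem 4.1).

The linearization theorem is analogous to a theorem of Godefroy and Kalton (2003): a quotient map onto a separable Banach space that has a Lipschitz right inverse has a bounded linear one. Our proof averages the section over Poisson configurations whose atoms range over many scales. Random atomic measures are also used, for a different purpose, in the analysis of HK space by Dello Schiavo and Sodini (2025).

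Section 2 fixes the setting. Section 3 constructs linear sections and states the converse, and Section 4 solves the extremal problem. Notation and proofs are collected in the appendices.

## 2. Setup and Background

Throughout, $\Omega\subset\mathbb R^d$ is compact and convex with nonempty interior. As in Saidi, Mena and Gunsilius (2026), we assume $\operatorname{diam}\Omega<\pi/2$. We write $\mathfrak M_+(\Omega)$ for the finite nonnegative measures on $\Omega$.

### 2.1. The Cone Representation

The cone $\mathfrak C$ is $\Omega\times[0,\infty)$ with $\Omega\times\{0\}$ collapsed to the apex $\mathfrak o$. For $z_i=(x_i,r_i)$ and $\theta=|x_0-x_1|$, its metric is given by $d_{\mathfrak C}^2=r_0^2+r_1^2-2r_0r_1\cos\theta$. It satisfies

$$d_{\mathfrak C}\ge|r_0-r_1|,\qquad d_{\mathfrak C}\ge\max(r_0,r_1)\sin\theta\ge\tfrac2\pi\max(r_0,r_1)\,\theta.\tag{1}$$

The projection of a measure $\lambda$ on $\mathfrak C$ is $\mathfrak P\lambda=x_\#(r^2\lambda)$.

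**Theorem 2.1** (Liero, Mielke and Savaré, 2018, Section 7). *$\mathrm{HK}^2(\mu,\nu)$ is the minimum of $\int d_{\mathfrak C}^2\,d\gamma$ over finite measures $\gamma$ on $\mathfrak C^2$ whose marginals project to $\mu$ and $\nu$. Moreover, $\mathrm{HK}$ is a metric that induces the weak topology on $\mathfrak M_+(\Omega)$.*

In particular, for every $\xi\in\mathfrak M_+(\Omega)$,

$$\mathrm{HK}(\xi+r_0^2\delta_{x_0},\,\xi+r_1^2\delta_{x_1})\le d_{\mathfrak C}(z_0,z_1).\tag{2}$$

It is convenient to treat the apex as a reservoir of mass, as in Liero, Mielke and Savaré (2016); compare Figalli and Gigli (2010). Let $\mathcal M_2$ be the set of measures on $\mathfrak C\setminus\{\mathfrak o\}$, possibly infinite, with $\int r^2d\lambda<\infty$. A *coupling* of $\lambda_0,\lambda_1\in\mathcal M_2$ is a measure $\gamma$ on $\mathfrak C^2\setminus\{(\mathfrak o,\mathfrak o)\}$ whose marginals equal $\lambda_0,\lambda_1$ off the apex. Let $W_{\mathfrak C}^2(\lambda_0,\lambda_1)$ be the infimum of $\int d_{\mathfrak C}^2\,d\gamma$ over couplings. We record three facts.

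- **(W1)** For two finite measures of equal mass on $\mathfrak C$, restricted to $\mathfrak C\setminus\{\mathfrak o\}$, this is the ordinary Wasserstein distance. Indeed, the part of a coupling with $r_0r_1>0$ can be completed to an ordinary coupling, and this does not raise the cost because $\cos\theta\ge0$.
- **(W2)** $\mathrm{HK}(\mathfrak P\lambda_0,\mathfrak P\lambda_1)\le W_{\mathfrak C}(\lambda_0,\lambda_1)$. To see this, weight a coupling by $r_0^2+r_1^2$ and divide both radii by $(r_0^2+r_1^2)^{1/2}$. The result is finite and has the same cost and projections.
- **(W3)** If $g$ is Lipschitz on $\mathfrak C$ and $g(\mathfrak o)=0$, Minkowski's inequality gives $\big|\|g\|_{L^2(\lambda_0)}-\|g\|_{L^2(\lambda_1)}\big|\le\operatorname{Lip}(g)\,W_{\mathfrak C}(\lambda_0,\lambda_1)$. By (1), this applies to $g=\chi(x)\psi(r)$ when $\chi,\psi$ are Lipschitz and $\psi(0)=0$.

**Definition 2.2** (Section). Let $L\ge1$. An *$L$-Lipschitz section* on $\mathcal D\subset\mathfrak M_+(\Omega)$ is a map $\sigma:\mathcal D\to\mathcal M_2$ with $\mathfrak P\sigma(\mu)=\mu$ and

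$$\mathrm{HK}(\mu,\nu)\le W_{\mathfrak C}(\sigma(\mu),\sigma(\nu))\le L\,\mathrm{HK}(\mu,\nu)\qquad(\mu,\nu\in\mathcal D).$$

The first inequality is automatic by (W2). By (W1), the definition includes sections with values in the ordinary Wasserstein space $\mathcal P_2(\mathfrak C)$ of probability measures.

### 2.2. Radial Profiles

A *profile* is a measure $\kappa$ on $(0,\infty)$ with $\int r^2d\kappa=1$. Disintegrating $r^2\lambda$ writes every lift of $\mu$ as $\lambda=\mu(dx)\kappa_x(dr)$, with profiles $\kappa_x$. When $\lambda$ is finite, $\kappa_x$ is proportional to the conditional law of the radius given $x$.

Let $\kappa$ be any measure on $(0,\infty)$ with finite second moment, and put $F_\kappa(r)=\kappa((r,\infty))$. Its decreasing quantile $q_\kappa\in L^2(0,\infty)$ is defined by $q_\kappa(u)>r\iff u<F_\kappa(r)$. It pushes Lebesgue measure on $\{q_\kappa>0\}$ forward to $\kappa$. The operators

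$$D_hq(u)=e^{-h}q(e^{-2h}u),\qquad h\in\mathbb R,$$

form a unitary group on $L^2(0,\infty)$, and the quantile of $e^{2h}\kappa$ is $e^hD_hq_\kappa$. Set

$$\Delta_h(\kappa,\tilde\kappa)=\|D_hq_\kappa-q_{\tilde\kappa}\|_2^2,\qquad \mathcal H(\kappa)=4\int_0^\infty u^2q_\kappa'(u)^2\,du,$$

with $\mathcal H(\kappa)=\infty$ unless $q_\kappa$ is locally absolutely continuous. We call $\mathcal H$ the *Hardy energy*.

**Lemma 2.3** (Quantile calculus).

(a) *$\Delta_h\big(\int\kappa_\zeta\,dP,\int\tilde\kappa_\zeta\,dP\big)\le\int\Delta_h(\kappa_\zeta,\tilde\kappa_\zeta)\,dP(\zeta)$ for mixtures with finite second moments.*

(b) *If $\int\psi^2d\kappa_n\to\int\psi^2d\kappa$ for all Lipschitz $\psi$ with $\psi(0)=0$, then $q_{\kappa_n}\to q_\kappa$ in $L^2$.*

(c) *If $X,Y\ge0$ lie in $L^2(\gamma)$ and have laws $\kappa,\tilde\kappa$ on $(0,\infty)$, then $\|q_\kappa-q_{\tilde\kappa}\|_2\le\|X-Y\|_{L^2(\gamma)}$.*

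(d) *Every profile satisfies $\sup_{h\ne0}h^{-2}\Delta_h(\kappa,\kappa)=\mathcal H(\kappa)-1>0$. When finite, this number equals $\|q_\kappa+2uq_\kappa'\|_2^2$.*

These facts are standard, and we check them in Appendix B.1. The bound $\mathcal H>1$ is Hardy's inequality (Hardy, Littlewood and Pólya, 1952).

## 3. Lifting All Measures at Once

### 3.1. Linear Sections

Consider the product lift $\mu\otimes\kappa$. When mass grows by a factor $c^2$, this lift multiplies $\kappa$ by $c^2$, whereas an optimal lift would dilate the radii by $c$. The two operations agree for the measure $r^{-3}dr$. That measure is not a profile, but its second moment diverges only logarithmically, so there are profiles for which the operations nearly agree. The following condition measures the discrepancy.

**Definition 3.1.** A family of profiles $(\kappa_x)$ is *$L$-regular on $S\subset\Omega$* if

$$\Delta_h(\kappa_x,\kappa_y)\le(L^2-1)\big(h^2+|x-y|^2\big)\qquad(x,y\in S,\ h\in\mathbb R).\tag{3}$$

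By Lemma 2.3(d), a constant family $\kappa_x=\kappa$ is $L$-regular exactly when $\mathcal H(\kappa)\le L^2$.

**Theorem 3.2** (Linear sections). *If $(\kappa_x)$ is $L$-regular on $\Omega$, then $\Lambda\mu=\mu(dx)\kappa_x(dr)$ is an $L$-Lipschitz section on $\mathfrak M_+(\Omega)$.*

**Corollary 3.3** (Probability lifts). *Let $\kappa$ be a profile of total mass one with $\mathcal H(\kappa)<\infty$. For $\mu$ of mass $m>0$, let $\sigma_\kappa(\mu)$ be the law of $(X,\sqrt m\,\rho)$, where $X\sim\mu/m$ and $\rho\sim\kappa$ are independent. Let $\sigma_\kappa(0)=\delta_{\mathfrak o}$. Then $\sigma_\kappa:\mathfrak M_+(\Omega)\to\mathcal P_2(\mathfrak C)$ is a $\sqrt{\mathcal H(\kappa)}$-Lipschitz section.*

Both are proved in Appendix B.2. Section 4 gives probability profiles with $\mathcal H$ arbitrarily close to $1$.

### 3.2. Linearization

A general section may choose the radii over $x$ using the whole measure. Our main structural result shows that this freedom does not improve the constant.

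**Theorem 3.4** (Linearization). *Let $\sigma$ be an $L$-Lipschitz section on $\mathcal D$. Let $\mu\in\mathcal D$ be nonzero and lie in the closure of the interior of $\mathcal D$, and write $\sigma(\mu)=\mu(dx)\kappa_x(dr)$.*

(a) *$\mathcal H(\kappa_x)\le L^2$ for $\mu$-almost every $x$.*

(b) *If $d\ge2$, then $(\kappa_x)$ has a version that is $L$-regular on $\operatorname{supp}\mu$.*

*Consequently, if $d\ge2$ and $\operatorname{supp}\mu=\Omega$, the following are equivalent for a lift $\lambda$ of $\mu$:*

1. *some $L$-Lipschitz section on a neighborhood of $\mu$ sends $\mu$ to $\lambda$;*
2. *the profiles of $\lambda$ have a version that is $L$-regular on $\Omega$;*
3. *some linear $L$-Lipschitz section on $\mathfrak M_+(\Omega)$ sends $\mu$ to $\lambda$.*

The proof is in Appendix B.3. Near $\mu$ lie atomic measures whose atoms have many different sizes. Moving and growing one atom gives an inequality like (3) for the profile over that atom. That profile may depend on the atom's size and on the other atoms, and averaging removes both dependences.

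### 3.3. Consequences for Radial Laws

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, in any dimension, $L>1$. Moreover, for $\mu$-almost every $x$:*

(a) *the support of $\kappa_x$ is a nondegenerate interval with left endpoint $0$;*

(b) *the variance $V_x\in[0,\infty]$ of $\log r$ under the probability measure $r^2\kappa_x$ satisfies*
$$(L^2-1)\,V_x\ge\tfrac14.$$

*For every $L>1$, equality in (b) is attained by the product section with quantile $q(u)=C\exp(-u^{L^2-1})$.*

See Appendix B.4 for the proof. Thus a Lipschitz section on an open set has no nonzero value with deterministic radii, and none that is bounded away from the apex. Restricting to smooth positive densities does not help. They are dense, so a Lipschitz section from them into the complete space $\mathcal P_2(\mathfrak C)$ extends to $\mathfrak M_+(\Omega)$.

The restriction on the dimension in Theorem 3.4(b) is necessary, because a section on the line can use the order of the points.

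**Proposition 3.6.** *For $\Omega=[0,1]$, there is a Lipschitz section on $\{\mu:\mu(\Omega)<3\}$ whose value at $\mathrm{Leb}+\delta_{1/2}$ is not taken by any linear Lipschitz section $\mu\mapsto\mu(dx)\kappa_x(dr)$.*

The construction is in Appendix B.5.

## 4. Example: The Best Lift with Bounded Radii

Corollary 3.5 shows that accurate lifts need a wide range of radii. We now find the exact trade-off for lifts of $\mathcal B=\{\mu:\mu(\Omega)\le1\}$ to probability measures on $\mathfrak C_R=\{r\le R\}$.

For $\alpha>0$, set

$$T=\frac{\pi-\arctan\alpha}{\alpha},\qquad R=\frac{\alpha e^T}{\sqrt{(1+\alpha^2)(1+T)}},\qquad L_R^2=1+\frac{\alpha^2T}{1+T}.\tag{4}$$

We will check that $\alpha\mapsto R$ is a decreasing bijection from $(0,\infty)$ to $(1,\infty)$. Let $\kappa_R$ be the law of $y(\min(S,T))$, where $S$ is exponential with rate $2$ and

$$y(s)=\frac{e^s\sin(\alpha s)}{\sqrt{1+T}}.$$

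**Theorem 4.1** (Optimal section). *Let $R>1$.*

(a) *$\kappa_R$ is a probability profile on $(0,R]$ with $\mathcal H(\kappa_R)=L_R^2$. Hence $\mu\mapsto\mu\otimes\kappa_R+(1-\mu(\Omega))\delta_{\mathfrak o}$ is an $L_R$-Lipschitz section from $\mathcal B$ to $\mathcal P_2(\mathfrak C_R)$.*

(b) *Let $\sigma$ be any $L$-Lipschitz section with values in $\mathcal P_2(\mathfrak C_R)$, defined on a neighborhood in $\mathcal B$ of a probability measure $\mu$. Then $L\ge L_R$. If $L=L_R$, then $\sigma(\mu)=\mu\otimes\kappa_R$.*

(c) *As $R\to\infty$,*
$$L_R=1+\frac{\pi^2+o(1)}{2\log^2R}.$$

The proof is in Appendix B.6. Formula (4) gives these rounded values.

| $\alpha$ | $2$ | $1$ | $1/2$ | $1/4$ |
|---|---|---|---|---|
| $R$ | $1.74$ | $4.07$ | $37.6$ | $7.4\times10^3$ |
| $L_R$ | $1.737$ | $1.305$ | $1.100$ | $1.028$ |

For instance, with $\alpha=1/2$, the single map $\sigma_{\kappa_R}$ turns every HK distance into a balanced Wasserstein distance with a relative error of at most about ten percent. At the cost of a further constant factor, the cone can be replaced by Euclidean space (Appendix B.7).

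**Corollary 4.2.** *$(\mathfrak M_+(\Omega),\mathrm{HK})$ embeds in $(\mathcal P_2(\mathbb R^{d+1}),W_2)$ with bi-Lipschitz distortion less than $\pi/2$. For $d=1$, the distortion can be made less than $1+\varepsilon$ for every $\varepsilon>0$.*

## 5. Conclusion

The cone representation holds for all measures simultaneously, with arbitrarily small but never zero loss, and Hardy's inequality determines the loss exactly. Deterministic lifts away from the apex are exact along a regular geodesic, but they cannot be assembled into a Lipschitz section on any open set. Our lower bounds use a full HK neighborhood. They do not determine the optimal constant on thinner classes, such as densities with fixed upper and lower bounds.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathfrak C$, $\mathfrak o$, $\mathfrak C_R$ | Cone, apex, cone truncated at radius $R$ |
| $\mathfrak P$, $\sigma$ | Projection and section |
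| $\mathcal M_2$, $W_{\mathfrak C}$ | Cone measures and their transport distance |
| $\kappa$, $F_\kappa$, $q_\kappa$ | Radial measure, tail, decreasing quantile |
| $D_h$, $\Delta_h$, $\mathcal H$ | Unitary dilation, discrepancy, Hardy energy |
| $B(\mu,\delta)$ | Open HK ball |
| $\omega$ | $\sqrt{L^2-1}$ |

## Appendix B. Proofs

### B.1. Proof of Lemma 2.3

(a) The term $\|D_hq_\kappa\|_2^2=\int r^2d\kappa$ is linear in $\kappa$. By the layer-cake formula,

$$\langle D_hq_\kappa,q_{\tilde\kappa}\rangle=\int_0^\infty\!\!\int_0^\infty\min\{e^hF_\kappa(r),\,e^{-h}F_{\tilde\kappa}(s)\}\,dr\,ds.$$

The claim follows because a minimum of integrals is at least the integral of the minimum.

(b) Ramp functions $\psi$ show that $F_{\kappa_n}\to F_\kappa$ at continuity points, so $q_{\kappa_n}\to q_\kappa$ almost everywhere. The choice $\psi(r)=r$ gives convergence of the norms, and hence convergence in $L^2$.

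(c) We have $\int XY\,d\gamma=\iint\gamma(X>r,Y>s)\,dr\,ds\le\langle q_\kappa,q_{\tilde\kappa}\rangle$, by the formula in (a).

(d) The map $q\mapsto f(s)=\sqrt2\,e^{-s}q(e^{-2s})$ is unitary onto $L^2(\mathbb R)$. It turns $D_h$ into translation by $h$, and $q+2uq'$ into $-f'$. Both the supremum and $\mathcal H$ are therefore finite exactly when $f\in H^1(\mathbb R)$. In that case the supremum is $\|f'\|_2^2>0$, and $\mathcal H=\|f+f'\|_2^2=1+\|f'\|_2^2$. ∎

### B.2. Proofs of Theorem 3.2 and Corollary 3.3

Write $q_x=q_{\kappa_x}$. By (3), $x\mapsto q_x$ is continuous in $L^2$. Each $q_x$ is right-continuous, so $q_x(u)$ is jointly measurable. Define

$$Z((x,r),u)=\big(x,\,q_x(u/r^2)\big),\qquad Z(\mathfrak o,u)=\mathfrak o.$$

Off the apex, $Z((x,r),\cdot)$ pushes Lebesgue measure on $(0,\infty)$ forward to $r^2\delta_x\otimes\kappa_x$. Let $\gamma$ be optimal for $\mu,\nu$ in Theorem 2.1. Then the image of $\gamma\otimes du$ under $(Z(z_0,u),Z(z_1,u))$, with $(\mathfrak o,\mathfrak o)$ discarded, is a coupling of $\Lambda\mu$ and $\Lambda\nu$. It suffices to show that

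$$I:=\int_0^\infty d_{\mathfrak C}^2\big(Z(z_0,u),Z(z_1,u)\big)\,du\le L^2d_{\mathfrak C}^2(z_0,z_1).$$

If $r_0r_1=0$, then $I=d_{\mathfrak C}^2(z_0,z_1)$. Otherwise put $h=\log(r_0/r_1)$. Expanding the cone metric gives

$$I=r_0^2+r_1^2-2r_0r_1\cos\theta\,\langle D_hq_{x_0},q_{x_1}\rangle=d_{\mathfrak C}^2(z_0,z_1)+r_0r_1\cos\theta\;\Delta_h(\kappa_{x_0},\kappa_{x_1}).$$

We have $h^2\le2(\cosh h-1)$. Also $\theta^2\cos\theta\le2(1-\cos\theta)$, because $\sec\theta\ge1+\theta^2/2$. Hence

$$r_0r_1\cos\theta\,(h^2+\theta^2)\le2r_0r_1(\cosh h-\cos\theta)=d_{\mathfrak C}^2(z_0,z_1),$$

and (3) proves the theorem.

For the corollary, let $\mu_i=m_i\bar\mu_i$ with $\bar\mu_i$ probability measures. Let $\mathsf D$ denote either $\mathrm{HK}$ or $W_{\mathfrak C}(\sigma_\kappa(\cdot),\sigma_\kappa(\cdot))$. Rescaling the two radii of a plan by $\sqrt{m_0}$ and $\sqrt{m_1}$ gives

$$\mathsf D^2(\mu_0,\mu_1)=(\sqrt{m_0}-\sqrt{m_1})^2+\sqrt{m_0m_1}\;\mathsf D^2(\bar\mu_0,\bar\mu_1).$$

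For HK this is the scaling identity of Laschos and Mielke (2019). Since $\sigma_\kappa(\bar\mu_i)=\bar\mu_i\otimes\kappa$, the theorem bounds the last term. ∎

### B.3. Proof of Theorem 3.4

A lift of a finitely supported measure is concentrated on the rays over its atoms. Suppose that $\xi$ is finitely supported, $x\notin\operatorname{supp}\xi$, and $\xi+e^{2\tau}\delta_x\in\mathcal D$. Write the part of $\sigma(\xi+e^{2\tau}\delta_x)$ on the ray over $x$ as

$$e^{2\tau}\,\delta_x\otimes\kappa^\xi_{x,\tau}.$$

Then $\kappa^\xi_{x,\tau}$ is a profile.

**Lemma B.1** (One moving atom). *Let $t\mapsto(p_t,\tau_t)\in\Omega\times\mathbb R$ be affine on $[0,1]$. Suppose that $p_t\notin\operatorname{supp}\xi$ and $\nu_t=\xi+e^{2\tau_t}\delta_{p_t}\in\mathcal D$ for all $t$. Then*

$$\Delta_{\tau_0-\tau_1}\big(\kappa^\xi_{p_0,\tau_0},\kappa^\xi_{p_1,\tau_1}\big)\le\omega^2\big(|\tau_0-\tau_1|^2+|p_0-p_1|^2\big).$$

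*Proof.* Put $v=|\dot p|$, $b=\dot\tau$ and $\rho_t=e^{\tau_t}$. Let $Q_t$ be the quantile of $\rho_t^2\kappa^\xi_{p_t,\tau_t}$. Then $e_t=Q_t/\rho_t$ is a unit vector, and the left side of the claim is $\|e_0-e_1\|_2^2$.

Fix $s<t=s+a$. The error terms below are uniform in $s$ as $a\to0$. By (2), there is a coupling $\gamma$ of $\sigma(\nu_s)$ and $\sigma(\nu_t)$ with

$$\int d_{\mathfrak C}^2\,d\gamma\le L^2\rho_s^2(v^2+b^2)a^2+O(a^3).$$

Let $X=r_0\mathbf 1\{x_0=p_s\}$ and $Y=r_1\mathbf 1\{x_1=p_t\}$. Their quantiles under $\gamma$ are $Q_s$ and $Q_t$.

Let $J$ be the set of pairs, both off the apex, in which one point lies over the moving atom and the other over $\operatorname{supp}\xi$. The segment $[p_0,p_1]$ is at positive distance from $\operatorname{supp}\xi$, so (1) gives

$$\int_J(X^2+Y^2)\,d\gamma=O(a^2).\tag{5}$$

Off $J$ we have, $\gamma$-almost everywhere,

$$d_{\mathfrak C}^2\ge(X-Y)^2+2XY\big(1-\cos(va)\big).\tag{6}$$

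Indeed, equality holds unless $X=Y=0$. By (5) and (6), $\int(X-Y)^2d\gamma=O(a^2)$, and so $\int XY\,d\gamma=\rho_s^2+O(a)$. Since $XY=0$ on $J$, integrating (6) yields

$$\int_{J^c}(X-Y)^2\,d\gamma\le c^2\rho_s^2a^2+O(a^3),\qquad c^2=\omega^2v^2+L^2b^2.\tag{7}$$

Next we show that exchanges with the other rays do not accumulate. Let $\tilde Q_s\le Q_s$ and $\tilde Q_t\le Q_t$ be the quantiles of $X\mathbf 1_{J^c}$ and $Y\mathbf 1_{J^c}$. By (5), $\int(Q_s^2-\tilde Q_s^2)\,du=O(a^2)$, and likewise at $t$. For $\varepsilon>0$, the function $\varphi(r)=(r-\varepsilon)_+$ is $1$-Lipschitz and satisfies

$$0\le\varphi(r)-\varphi(\tilde r)\le\frac{r^2-\tilde r^2}{2\varepsilon}\qquad(0\le\tilde r\le r).$$

Take $A=\varphi(\tilde Q_t)-\varphi(\tilde Q_s)$. Then (7) and Lemma 2.3(c) give

$$\varphi(Q_t)-\varphi(Q_s)=A+E,\qquad\|A\|_2\le c\rho_sa+O(a^{3/2}),\qquad\|E\|_1=O(a^2/\varepsilon).$$

Sum this over uniform partitions of an interval $[s_0,s_1]$, with mesh tending to zero. The sum of the terms $E$ tends to zero in $L^1$, hence almost everywhere along a subsequence. Fatou's lemma, first in the mesh and then as $\varepsilon\to0$, gives

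$$\|Q_{s_1}-Q_{s_0}\|_2\le c\int_{s_0}^{s_1}\rho_t\,dt.$$

So $Q_t$ and $e_t$ are Lipschitz curves in a Hilbert space, and they are differentiable almost everywhere. Since $\langle e_t,\dot e_t\rangle=0$,

$$\rho_t^2\big(b^2+\|\dot e_t\|_2^2\big)=\|\dot Q_t\|_2^2\le c^2\rho_t^2.$$

Thus $\|\dot e_t\|_2^2\le\omega^2(v^2+b^2)$, and integration proves the lemma. ∎

We turn to the theorem. Put $\lambda=\sigma(\mu)$. For a Lipschitz function $\chi$ with $\int\chi^2d\mu>0$, define the profile

$$\lambda^\chi=\frac{\int\chi(x)^2\kappa_x\,\mu(dx)}{\int\chi^2d\mu}.$$

Given two such functions, let $\ell$ be the largest distance between a point of $\operatorname{supp}\chi$ and a point of $\operatorname{supp}\tilde\chi$. We first prove that, for all $h$,

$$\Delta_h(\lambda^\chi,\lambda^\chi)\le\omega^2h^2,\qquad\text{and}\qquad\Delta_h(\lambda^\chi,\lambda^{\tilde\chi})\le\omega^2(h^2+\ell^2)\ \text{ if }d\ge2.\tag{8}$$

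By (W3) and Lemma 2.3(b), the left sides are continuous in $\mu$. In proving (8) we may therefore assume that $B(\mu,3\delta)\subset\mathcal D$ for some $\delta>0$. Fix $h$, and consider integers $n$ with $e^{|h|-n}<\delta$.

**Step 1: Random atomic measures.** Choose absolutely continuous measures $\mu_n\to\mu$ with $\mu_n(\Omega)=\mu(\Omega)$, and let $I_n=[-2n,-n]$. Let $\{(x_i,\tau_i)\}$ be a Poisson process on $\Omega\times I_n$ with the finite intensity $n^{-1}e^{-2\tau}\mu_n(dx)\,d\tau$. Set

$$\xi_n=\sum_ie^{2\tau_i}\delta_{x_i}.$$

For continuous $f$, the variable $\int f\,d\xi_n$ has mean $\int f\,d\mu_n$ and variance at most $e^{-2n}\|f\|_\infty^2\mu(\Omega)$. By Theorem 2.1, $\mathrm{HK}(\xi_n,\mu)\to0$ in probability. Almost surely the $x_i$ are distinct and avoid any given point. If $d\ge2$, they almost surely avoid any given segment.

**Step 2: Averaging.** Redefine $\kappa^\xi_{x,\tau}=0$ if $\xi\notin B(\mu,2\delta)$ or $x\in\operatorname{supp}\xi$. In the remaining cases it is defined whenever $e^\tau<\delta$, by (2). These kernels are measurable, by (W3) and a monotone class argument. Put

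$$\kappa_x^{n,h}=\frac1n\int_{I_n}\mathbb E\,\kappa^{\xi_n}_{x,\tau+h}\,d\tau,\qquad\lambda_{n,h}=\mu_n(dx)\,\kappa_x^{n,h}(dr).$$

Lemma B.1 and Lemma 2.3(a) give

$$\Delta_h(\kappa_x^{n,h},\kappa_y^{n,0})\le\omega^2\big(h^2+|x-y|^2\big)\qquad\text{if }x=y\text{ or }d\ge2.\tag{9}$$

**Step 3: Identifying the limit.** For a Poisson process $N$ with intensity $\pi$ and measurable $f\ge0$, the Mecke formula states that $\mathbb E\sum_{w\in N}f(w,N-\delta_w)=\int\mathbb Ef(w,N)\,\pi(dw)$ (Last and Penrose, 2017, Chapter 4). Applied to $e^{2\tau}\delta_x\otimes\kappa^\xi_{x,\tau}$, it gives

$$\lambda_{n,0}=\mathbb E\sum_i\mathbf 1\big\{\xi_n-e^{2\tau_i}\delta_{x_i}\in B(\mu,2\delta)\big\}\;\sigma(\xi_n)\big|_{\{x_i\}\times(0,\infty)}.$$

On the event $G_n=\{\xi_n\in B(\mu,\delta)\}$, all the indicators equal one. Therefore

$$\lambda_{n,0}\ge\tilde\lambda_n:=\mathbb E[\sigma(\xi_n);G_n].$$

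Let $g$ be as in (W3), so that $g^2\le Cr^2$. By (W3) and bounded convergence, $\int g^2d\tilde\lambda_n\to\int g^2d\lambda$. In particular, $\int r^2d\tilde\lambda_n\to\mu(\Omega)$. Since $\int r^2d\lambda_{n,0}\le\mu(\Omega)$, it follows that $\int r^2\,d(\lambda_{n,0}-\tilde\lambda_n)\to0$.

The intervals $I_n$ and $I_n+h$ differ in a set of length at most $2|h|$, so

$$\int r^2\,d|\lambda_{n,h}-\lambda_{n,0}|\le\frac{2|h|\,\mu(\Omega)}n.$$

Hence $\int g^2d\lambda_{n,0}$ and $\int g^2d\lambda_{n,h}$ both converge to $\int g^2d\lambda$.

Let $P_n$ and $\tilde P_n$ be the probability measures proportional to $\chi^2\mu_n$ and $\tilde\chi^2\mu_n$. Taking $g=\chi(x)\psi(r)$ and using Lemma 2.3(b), we see that the quantiles of $\int\kappa_x^{n,h}dP_n$ and of $\int\kappa_x^{n,0}dP_n$ converge to that of $\lambda^\chi$. The same holds for $\tilde\chi$. Now integrate (9) against $P_n(dx)$ with $y=x$, or against $P_n(dx)\tilde P_n(dy)$ when $d\ge2$. Lemma 2.3(a) and passage to the limit prove (8).

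**Step 4: Localizing.** Return to the original $\mu$. For $x\in\operatorname{supp}\mu$, take $\chi=(\varepsilon-|\cdot-x|)_+$. The probability measure $P_\varepsilon$ proportional to $\chi^2\mu$ is a mixture of normalized restrictions of $\mu$ to balls about $x$ of radius at most $\varepsilon$. By Lemma 2.3(a),

$$\|q_{\lambda^\chi}-q_{\kappa_x}\|_2^2\le\int\|q_{\kappa_y}-q_{\kappa_x}\|_2^2\,P_\varepsilon(dy).$$

The map $y\mapsto q_{\kappa_y}$ is bounded and measurable, with values in a separable Hilbert space. By the Lebesgue–Besicovitch differentiation theorem, the right side tends to zero as $\varepsilon\to0$ for all $x$ in a set $S$ of full $\mu$-measure.

The first inequality in (8) now gives $\Delta_h(\kappa_x,\kappa_x)\le\omega^2h^2$ for all $x\in S$ and all $h$. By Lemma 2.3(d), this is (a).

If $d\ge2$, the second inequality gives (3) on $S$. In particular $x\mapsto q_{\kappa_x}$ is Lipschitz on $S$, so it extends to $\overline S=\operatorname{supp}\mu$. Limits of nonnegative nonincreasing unit vectors are again quantiles of profiles, and (3) passes to the limit. This proves (b).

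Finally, 1 implies 2 by (b), 2 implies 3 by Theorem 3.2, and 3 implies 1 trivially. ∎

### B.4. Proof of Corollary 3.5

By Theorem 3.4 and Lemma 2.3(d), $1<\mathcal H(\kappa_x)\le L^2$ almost everywhere, so $L>1$. For such $x$, the function $q=q_{\kappa_x}$ is continuous, nonincreasing and nonzero, and it tends to zero at infinity. Every open subinterval of $(0,\sup q)$ therefore has a nonempty open preimage. This proves (a).

For (b), assume $V_x<\infty$. Let $m=\int q^2\log q\,du$ and $G(r)=r^2(\log r-m-\frac12)$. Then

$$\big(uG(q)\big)'=q(\log q-m)(q+2uq')-\tfrac12q^2.$$

The right side is integrable, so $uG(q)$ has limits at $0$ and $\infty$. Both vanish, because $G(q)$ is integrable. Integrating and applying the Cauchy–Schwarz inequality gives $\frac12\le V_x^{1/2}(L^2-1)^{1/2}$.

Finally, let $q=Ce^{-u^p}$ with $\|q\|_2=1$ and $p=L^2-1$. Under $q^2du$, the variable $\Gamma=2u^p$ has a gamma law with mean and variance $1/p$. Hence $\mathcal H-1=\mathbb E(1-p\Gamma)^2=p$ and $V=\operatorname{Var}(\Gamma/2)=1/(4p)$. Theorem 3.2 supplies the section. ∎

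### B.5. Proof of Proposition 3.6

Let $g(u)=(3+u)/9$ on $[0,3]$, and define

$$g_\mu(x)=g\big(\mu([0,x))+\tfrac12\mu(\{x\})\big)\in[\tfrac13,\tfrac23],\qquad\Phi(\mu)=g_\mu\,\mu.$$

The measure $\Phi(\mu)$ is the image of $g(u)\,du$ on $(0,\mu(\Omega))$ under the increasing quantile of $\mu$. So $\Phi$ is $1$-Lipschitz for $W_2$ between measures of equal mass. It is also Lipschitz for the Hellinger distance $\mathrm{He}(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, because

$$\|g_\mu-g_\nu\|_\infty\le\|\mu-\nu\|_{\mathrm{TV}}\le2\sqrt3\,\mathrm{He}(\mu,\nu).$$

Given an optimal plan $\gamma$ for $\mu,\nu$, put $\tilde\mu=(x_0)_\#(r_1^2\gamma)$, with the convention $x_0=x_1$ where $r_0=0$. This measure has the mass of $\nu$. By the Cauchy–Schwarz inequality and (1),

$$\mathrm{He}(\mu,\tilde\mu)\le\|r_0-r_1\|_{L^2(\gamma)}\le\mathrm{HK}(\mu,\nu),\qquad W_2(\tilde\mu,\nu)\le\|r_1\theta\|_{L^2(\gamma)}\le\tfrac\pi2\mathrm{HK}(\mu,\nu).$$

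Theorem 2.1 gives $\mathrm{HK}\le\mathrm{He}$ and $\mathrm{HK}\le W_2$. Hence $\Phi$ is Lipschitz for HK. The same argument with $1-g$ applies to $\mu-\Phi(\mu)$.

Choose distinct profiles $\kappa,\tilde\kappa$ of finite energy. Couplings can be added, so Theorem 3.2 shows that

$$\sigma(\mu)=\Phi(\mu)\otimes\kappa+(\mu-\Phi(\mu))\otimes\tilde\kappa$$

is a Lipschitz section. At $\mu=\mathrm{Leb}+\delta_{1/2}$, its profiles $g_\mu(x)\kappa+(1-g_\mu(x))\tilde\kappa$ have different one-sided limits at $x=\frac12$. In contrast, the profiles of a linear $L$-Lipschitz section $\Lambda$ satisfy

$$\|q_{\kappa_x}-q_{\kappa_y}\|_2\le W_{\mathfrak C}(\Lambda\delta_x,\Lambda\delta_y)\le L|x-y|$$

by Lemma 2.3(c). The two families cannot agree almost everywhere. ∎

### B.6. Proof of Theorem 4.1

**The parameters.** Put $c=(1+\alpha^2)^{-1}$. Then $\alpha\,dT/d\alpha=-(T+c)$, and so

$$\alpha\,\frac{d\log R}{d\alpha}=\frac{c-T(1+2T)}{2(1+T)}<0,$$

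because $T>\pi/(2\alpha)>c$. As $\alpha\to\infty$, we have $R\to1$. As $\alpha\to0$, we have $\log R\sim T\sim\pi/\alpha$ and $L_R^2-1\sim\alpha^2$. This proves the bijection claim and (c).

**The profile.** The derivative $y'(s)$ is a positive multiple of $e^s\sin(\alpha s+\arctan\alpha)$. It is positive on $[0,T)$ and vanishes at $T$. Since $\sin\alpha T=\alpha\sqrt c$ and $\cos\alpha T=-\sqrt c$, we have $y(T)=R$.

The quantile of $\kappa_R$ is $q_R(u)=y(\min(\frac12\log\frac1u,T))$ for $u<1$, and zero for $u\ge1$. Thus

$$\|q_R\|_2^2=\frac{2\int_0^T\sin^2(\alpha s)\,ds+\sin^2(\alpha T)}{1+T}=\frac{T+c+\alpha^2c}{1+T}=1.$$

**A calibration.** Define $\phi\in C^1[0,R]$ by $\phi(0)=0$ and $\phi'(y(s))=y'(s)$ for $s\in[0,T]$. The equation $y''=2y'-(1+\alpha^2)y$ gives

$$\frac d{ds}\big(4\phi(y)-y'^2\big)=2(1+\alpha^2)yy'.$$

Since $y'(0)^2=\alpha^2/(1+T)$, we obtain

$$4\phi(r)-\phi'(r)^2=(1+\alpha^2)r^2-\frac{\alpha^2}{1+T}\qquad(0\le r\le R).$$

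Let $\kappa$ be a profile on $(0,R]$ with finite mass $a$, finite energy and quantile $q$. Then $q$ is continuous and $q(a)=0$. Integration by parts gives $\int_0^a\phi(q)\,du=-\int_0^auq'\phi'(q)\,du$. Expanding the square below therefore yields

$$\mathcal H(\kappa)=1+\alpha^2-\frac{\alpha^2a}{1+T}+\int_0^a\big(2uq'+\phi'(q)\big)^2du.\tag{10}$$

For $\kappa_R$, we have $a=1$ and the integral vanishes. So $\mathcal H(\kappa_R)=L_R^2$, and (a) follows from Theorem 3.2 and (W1).

Conversely, suppose that the integral in (10) vanishes. Then $z(s)=q(ae^{-2s})$ solves $z'=\phi'(z)$ with $z(0)=0$. While $z<R$, this says $(y^{-1}\circ z)'=1$. So $z=y$ on $[0,T]$, and afterwards $z=R$ by monotonicity. Thus $q(u)=q_R(u/a)$. The normalization $\|q\|_2=1$ forces $a=1$, and hence $\kappa=\kappa_R$.

**Optimality.** In (b), the measures $t\mu$ are interior points of the domain for $t<1$ close to $1$, so Theorem 3.4(a) applies at $\mu$. The profiles $\kappa_x$ of $\sigma(\mu)$ are concentrated on $(0,R]$. Their masses $a_x$ satisfy $\int a_x\,d\mu\le1$, because $\sigma(\mu)$ is a probability measure. By (10),

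$$L^2\ge\int\mathcal H(\kappa_x)\,d\mu\ge1+\alpha^2-\frac{\alpha^2}{1+T}\int a_x\,d\mu\ge L_R^2.$$

If $L=L_R$, the integral in (10) vanishes for almost every $\kappa_x$. Hence $\kappa_x=\kappa_R$ almost everywhere. ∎

### B.7. Proof of Corollary 4.2

Fix $x_*\in\Omega$ and $p\in S^d$. Let $E(x)=\exp_p(x-x_*)$ and $D=\operatorname{diam}\Omega<\pi/2$. The exponential map sends the ball of radius $D$ diffeomorphically onto a geodesically convex cap. Its differential has singular values in $[c,1]$, where $c=\sin D/D>2/\pi$. For $d=1$ we may take $c=1$.

The spherical distance between $E(x_0)$ and $E(x_1)$ therefore lies in $[c\theta,\theta]$. Since $\sin(c\theta/2)\ge c\sin(\theta/2)$,

$$c\,d_{\mathfrak C}(z_0,z_1)\le|r_0E(x_0)-r_1E(x_1)|\le d_{\mathfrak C}(z_0,z_1).$$

Pushing $\sigma_{\kappa_R}(\mu)$ forward by $(x,r)\mapsto rE(x)$ gives an embedding with distortion at most $L_R/c$. It remains to take $R$ large. ∎
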